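# Inequivalence of Quantum and Thermal Effects on Mixture States of the Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far a transverse field Δ can stand in for the temperature T in the Hopfield model with finitely many independent, unbiased patterns. Stable states are the local minima of the mean-field free energy. For symmetric mixtures we prove the ground-state stability rule conjectured by Nishimori and Nonomura, and show that the critical field of a large odd mixture is asymptotically π/2 times its critical temperature. For asymmetric mixtures no such correspondence exists. An explicit family loses stability at a field which is a vanishing fraction of the temperature it tolerates. Our main result is that every compact set in the quadrant T, Δ ≥ 0 containing the origin is a Hausdorff limit of rescaled stability regions of single states. The number of patterns and the scale depend on the set and on the accuracy. A state can also reappear in any number of windows of Δ, arbitrarily far above every temperature at which it is classically stable, and conversely.

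KEYWORDS: Hopfield model, transverse field, mixture states, reentrance, Lee–Yang zeros

## §1. Introduction

A Hebbian network stores mixtures of its patterns along with the patterns themselves, and noise is the usual means of removing them. Amit, Gutfreund and Sompolinsky [1] found that symmetric mixtures of an even number of patterns are unstable, whereas odd mixtures are stable below a critical temperature. They also found asymmetric mixtures numerically. Gayrard [2] has recently constructed a large family of the latter at zero temperature.

Nishimori and Nonomura [3] asked whether quantum noise acts in the same way. They considered

$$
\mathcal H=-\frac1N\sum_{i<j}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\,\sigma_i^z\sigma_j^z-\Delta\sum_i\sigma_i^x ,
$$

with independent, unbiased $\xi_i^\mu=\pm1$. From mixtures of up to five patterns and an expansion near $\Delta=1$, they conjectured that the even–odd rule holds in the ground state with $\Delta$ in place of $T$. For asymmetric solutions they found no general rules, but again observed that the two parameters act alike.

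Later work on this model includes a proof of the free-energy formula for $p=o(N)$ [4] and a replica analysis beyond the static approximation [5]. Stabilization of memories by quantum fluctuations has been reported for a different network, with vector spins [6]. We know of no earlier theorem comparing the thermal and quantum stability of asymmetric mixtures.

We determine how far the similarity extends when $p$ stays finite as $N\to\infty$.

1. The conjecture on symmetric mixtures is true. For large odd mixtures the stability boundary depends, to leading order, only on $\Delta^2+(\pi T/2)^2$ (Theorem 1).
2. An explicit mixture of $l+4$ patterns, with $l$ large and odd, survives up to a temperature of order at least $l^{-3/2}/\log l$. It is destroyed by a field of order $l^{-2}$ (Theorem 2).
3. Up to a change of scale and an arbitrarily small Hausdorff error, the stability region of a state in the $(T,\Delta)$ quadrant can be any compact set containing the origin (Theorem 3).

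The last result shows that general rules for the shape of these regions cannot exist. It involves no tuning of the couplings: the states occur in the standard model once $p$ is large enough.

The proofs use classical tools, namely the Lee–Yang zeros [7] of a single spin, integrals of products of cosines as in work on the Khintchine inequality [8], and the variation-diminishing property of the Laplace transform [9]. The new ingredient is a mixture for which the source of instability is reduced to a single Hessian element. The dependence of this element on $(T,\Delta)$ can then be designed.

Section 2 sets up the problem and treats symmetric solutions. Asymmetric solutions are constructed in §3, and §4 discusses the scope of the results. Two calculations are deferred to the appendices.

## §2. Symmetric Solutions

### 2.1 Formulation

We write $\zeta=(T,\Delta)$ and measure distances in the quadrant by
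$$\|\zeta\|=\sqrt{\Delta^2+(\pi T/2)^2}.$$
Let $\mathsf E$ and $\mathsf P$ refer to a uniform $\xi\in\{\pm1\}^p$, and put $z_l=\xi^1+\dots+\xi^l$. As a function of the overlaps $m\in\mathbb R^p$, the free energy is [3]

$$
f_\zeta(m)=\tfrac12|m|^2-\mathsf E\,\phi_\zeta(h),\qquad h=m\cdot\xi,\qquad 
\phi_\zeta(h)=T\log 2\cosh\frac{\sqrt{h^2+\Delta^2}}{T}.
$$

At $T=0$ we have $\phi_\zeta=\sqrt{h^2+\Delta^2}$. The equation of state and the Hessian are

$$
m=\mathsf E\,\xi\,\phi'(h),\qquad A=\mathbb 1-\mathsf E\,\phi''(h)\,\xi\xi^{\mathsf T}. \tag{2.1}
$$

A solution is *stable* if it is a local minimum of $f_\zeta$, and *strictly stable* if $A$ is positive definite. Additional patterns with zero overlap do not affect strict stability, since they only contribute the eigenvalue $A_{11}$.

For $\zeta\neq0$ we have $\phi'(h)=(h/u)\tanh(u/T)$ with $u=\sqrt{h^2+\Delta^2}$. This formula and $\tanh x\ge1-1/x$ give, for $h\ne0$,

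$$
0<\phi''(h)<\phi'(h)/h,\qquad |h|-T-\Delta\le h\phi'(h)\le|h|. \tag{2.2}
$$

Below, $c$ and $C$ denote positive constants, $\operatorname{sinc}x=\sin x/x$, and
$$\varepsilon_l=\sqrt{2/(\pi^3l)}.$$

### 2.2 Integral representation

Put mass $\pi T$ at each point $\omega=n\pi T/2$ with $n=1,3,5,\dots$. When $T=0$, take Lebesgue measure on $\omega>0$ instead. Let $\lambda_\zeta$ be the image of this measure under $\kappa=\sqrt{\Delta^2+\omega^2}$. It describes the Lee–Yang zeros $h=\pm i\kappa$ of one spin, and its support begins at $\rho=\|\zeta\|$. By convergence of Riemann sums, $\int g\,d\lambda_\zeta$ is continuous in $\zeta$ for continuous, exponentially decaying $g$.

For $\zeta\ne0$, the partial fraction expansion of $\tanh$ gives

$$
\phi'(h)=\frac2\pi\int\frac{h\,d\lambda_\zeta(\kappa)}{h^2+\kappa^2}=\frac2\pi\int_0^\infty w_\zeta(k)\frac{\sin kh}{k}\,dk,\qquad 
w_\zeta(k)=k\int e^{-\kappa k}d\lambda_\zeta(\kappa).
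$$

Clearly $w_{a\zeta}(k)=w_\zeta(ak)$. We also have

$$
\frac{e^{\rho k}w(k)}{k}\ \text{ is nonincreasing},\qquad 
e^{-\rho k}\le w(k)\le\min\{1,\ e(1+\rho k)e^{-\rho k}\}. \tag{2.3}
$$

The monotonicity follows from $\kappa\ge\rho$, the lower bound from $\kappa\le\rho+\omega-\pi T/2$, and $w\le1$ from $\kappa\ge\omega$. The last bound results from using the monotonicity between $k/(1+\rho k)$ and $k$. Summation under the integral gives

$$
D(k):=\sum_{r\ge1}(-1)^{r-1}w(rk)=k\int\frac{e^{-\kappa k}\,d\lambda_\zeta}{(1+e^{-\kappa k})^2}\ge\frac{w(k)}4>0. \tag{2.4}
$$

In terms of $w$, (2.1) reads

$$
\begin{aligned}
m_\mu&=\frac2\pi\int_0^\infty w(k)\frac{\sin km_\mu}{k}\prod_{\nu\ne\mu}\cos km_\nu\,dk,\\
A_{\mu\mu}&=1-\frac2\pi\int_0^\infty w(k)\prod_\nu\cos km_\nu\,dk,\\
A_{\mu\nu}&=\frac2\pi\int_0^\infty w(k)\sin km_\mu\sin km_\nu\prod_{j\ne\mu,\nu}\cos km_j\,dk\qquad(\mu\neq\nu).
\end{aligned}\tag{2.5}
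$$

Add the equations for $m_1$ and $m_2$, divide by $m_1+m_2$, and substitute the result for the 1 in $A_{11}$. Every solution with $m_1+m_2\ne0$ then satisfies $A_{11}\pm A_{12}=-(2/\pi)I_\pm$, where

$$
I_\pm=\int_0^\infty w(k)\big[\cos k(m_1\pm m_2)-\operatorname{sinc}k(m_1+m_2)\big]\prod_{\mu\ge3}\cos km_\mu\,dk. \tag{2.6}
$$

Stability therefore requires $I_+\le0$ and $I_-\le0$.

### 2.3 Stability of the symmetric solutions

Take $p=l$ and all overlaps equal to a number $m>0$. The equation of state becomes $1=\mathsf E\,z_l\phi'(mz_l)/(lm)$. Its right side decreases in $m$ by (2.2). There is thus exactly one solution in the ordered region $\phi''(0)>1$.

**Theorem 1.** *Let $\zeta\ne0$ lie in the ordered region.*

*(i) For even $l$ the symmetric solution is unstable.*

*(ii) For odd $l\ge3$ there is $\Delta_c(l)\in(0,1)$ such that, at $T=0$, the solution is strictly stable for $\Delta<\Delta_c(l)$ and unstable for $\Delta>\Delta_c(l)$.*

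*(iii) For every $\eta>0$ and all sufficiently large odd $l$, the solution is strictly stable if $\|\zeta\|\le(1-\eta)\varepsilon_l\log l$ and unstable if $\|\zeta\|\ge(1+\eta)\varepsilon_l\log l$.*

*Proof.* The eigenvalue of $A$ along $(1,\dots,1)$ has the sign of $\mathsf E[h\phi'-h^2\phi'']$, which is positive. The remaining eigenvalue is $A_{11}-A_{12}$. By (2.6), its sign is opposite to that of

$$
I=\int_0^\infty w(t/m)\cos^{l-2}t\,(1-\operatorname{sinc}2t)\,dt. \tag{2.7}
$$

For even $l$ we have $I>0$, which proves (i).

Now let $l$ be odd and put $s=\|\zeta\|/m$. Write $I=I_0-I_1+I_2-\cdots$, where $I_r$ is the absolute contribution of $|t-r\pi|\le\pi/2$. The function $y(t)=t(1-\operatorname{sinc}2t)$ satisfies $y(t+\pi)=y(t)+\pi\le3y(t)$ for $t\ge\pi/2$. Hence (2.3) gives $I_{r+1}\le3e^{-\pi s}I_r$ for $r\ge1$. For $s\ge1$ it follows that

$$I_0-I_1\le I\le I_0-I_1/2 .$$

For $s\ge1$ we also have

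$$
\begin{gathered}
c(s+\sqrt l)^{-3}\le I_0\le Cl^{-3/2},\\
c\,l^{-1/2}e^{-\pi s}\le I_1\le Cs\min\big\{e^{-\pi s/2},\ l^{-1/2}e^{-\pi s+s^2/(2l-4)}\big\}.
\end{gathered}\tag{2.8}
$$

The lower bounds use (2.3) on $[0,(s+\sqrt l)^{-1}]$ and on $[\pi-l^{-1/2},\pi]$. The upper bounds use (2.3) and $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$.

For large $l$ we conclude that $I<0$ when $1\le s\le(1-\eta/2)\pi^{-1}\log l$. Treating $s\le\sqrt l$ and $s\ge\sqrt l$ separately, we also find $I>0$ when $s\ge(1+\eta/2)\pi^{-1}\log l$.

It remains to relate $s$ to $\|\zeta\|$ and to treat $s\le1$. We always have $m\le\mathsf E|z_l|/l\sim\pi\varepsilon_l$. By (2.2), the right side of the equation of state is at least $\mathsf E|z_l|/(lm)-(T+\Delta)/(lm^2)$. Therefore $m\sim\pi\varepsilon_l$ uniformly for $\|\zeta\|\le\varepsilon_l\log l$. For $s\le1$, Poisson summation gives

$$
A_{11}-A_{12}=1-\mathsf E\,\phi''(mz_{l-2})\ge1-\mathsf P(z_{l-2}=1)\sum_{n\in2\mathbb Z+1}\phi''(nm)
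=1-\frac{\mathsf P(z_{l-2}=1)}{m}\big(1-2D(\pi/m)\big).
$$

The fraction tends to 1, and $D(\pi/m)\ge e^{-\pi}/4$. This eigenvalue is thus positive, which completes (iii). Part (ii) is proved in Appendix A. ∎

## §3. Asymmetric Solutions

### 3.1 Regions of stability

To compare different values of $\zeta$, we identify a state by its firing pattern. A *state* is a function $\sigma(\xi)=\operatorname{sgn}(n\cdot\xi)$, where $n\cdot\xi$ never vanishes. It represents the configuration in which neuron $i$ takes the value $\sigma(\xi_i^1,\dots,\xi_i^p)$.

The *cone* of $\sigma$ is the set of $m$ with $\sigma(\xi)\,m\cdot\xi>0$ for all $\xi$. We call $\sigma$ *(strictly) stable at $\zeta$* if its cone contains a (strictly) stable solution. Strict stability is an open condition on $\zeta$ by the implicit function theorem.

At $\zeta=0$ the free energy on the cone is $\frac12|m|^2-m^0\cdot m$, where $m^0=\mathsf E\,\xi\sigma(\xi)$. Thus $\sigma$ is strictly stable at the origin exactly when $m^0$ lies in its cone.

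**Theorem 2.** *Let $l$ be odd and large, let $p=l+4$, and denote the last four components of $\xi$ by $\chi_0,\dots,\chi_3$. There are absolute constants $c,C$ such that*
$$\sigma=\operatorname{sgn}(3z_l+7\chi_0+\chi_1+\chi_2+\chi_3)$$
*is strictly stable at $(T,0)$ for $0\le T\le c\,l^{-3/2}/\log l$, and is not stable at $(0,\Delta)$ for $Cl^{-2}\le\Delta\le l^{-3/2}$.*

**Theorem 3.** *Let $K$ be a compact subset of the closed quadrant containing the origin, and let $\delta>0$.*

*(i) There are $p$, a scale $\varepsilon>0$ and a state $\sigma$, strictly stable at the origin, such that:*

- *(a) $\sigma$ is stable at $\varepsilon\zeta$ only if $\zeta$ is within $\delta$ of $K$;*
- *(b) every point of $K$ is within $\delta$ of some $\zeta$ such that $\sigma$ is strictly stable at $\varepsilon\zeta$.*

*(ii) If $K$ lies on the two axes, the same statement holds with $\zeta$ restricted to the axes in (a), and to the axis of the given point in (b).*

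For example, take $K=\{(0,0),(0,1),\dots,(0,n)\}$ in (ii). The resulting state is not classically stable at any $T>\delta\varepsilon$. At $T=0$ it nevertheless reappears in windows of $\Delta$ near $\varepsilon,2\varepsilon,\dots,n\varepsilon$. Exchanging the axes gives the opposite behavior, and in particular arbitrarily many reentrances in the classical model.

### 3.2 A state that is fragile in a transverse field

We first prove Theorem 2. Put $P_j=\mathsf P(z_l=j)$, so that $P_1\sim\pi\varepsilon_l$ and $P_3=P_1(l-1)/(l+3)$. Define

$$\Omega=\{z_l=-3,\ \chi_0=\dots=\chi_3=1\},\qquad v=\mathsf E[\xi\mid\Omega]=(-\tfrac3l,\dots,-\tfrac3l;1,1,1,1).$$

The state agrees with $\operatorname{sgn}(z_l+2\chi_0)$ except on $\pm\Omega$, and $\mathsf P(\Omega)=P_3/16$. Consequently

$$m^0=P_1\big(\tfrac{l-1}l,\dots,\tfrac{l-1}l;2,0,0,0\big)+\tfrac14P_3\,v .$$

On $\pm\Omega$ the field nearly cancels:

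$$\sigma\,m^0\cdot\xi=\gamma:=P_1\frac{5l+27}{4l(l+3)}\asymp l^{-3/2}.$$

In general, $m^0\cdot\xi=m^0_1\big(z_l+2\chi_0+\frac14\sum_j\chi_j+o(1)\big)$. Hence $\sigma\,m^0\cdot\xi\ge P_1/3$ off $\pm\Omega$, and $m^0$ lies in the cone.

Let $\Delta=0$ and $0<T\le\gamma/(4\log l)$. On the cube $|m-m^0|_\infty\le2l^{-4}$ we have $\sigma h\ge\gamma/2$. Therefore $|\phi'(h)-\sigma|\le2e^{-\gamma/T}\le2l^{-4}$ and $\phi''(h)\le4e^{-\gamma/T}/T<1$. The map $m\mapsto\mathsf E\,\xi\phi'(h)$ preserves the cube. By Brouwer's theorem it has a fixed point there, and this solution is strictly stable.

Next let $T=0$ and $0<\Delta\le l^{-3/2}$, and suppose that the cone contains a stable solution $m$. Put $d(h)=1-|h|/u$, which is convex and decreasing in $|h|$. We have

$$m^0-m=\mathsf E\,\xi\sigma d(h),\qquad \frac{\Delta^2}{2u^2}\le d\le\frac{\Delta^2}{u^2},\qquad d^2\le\Delta\phi''.$$

Stability gives $\mathsf E\phi''\le1$. Bessel's inequality then gives $|m^0-m|^2\le\mathsf Ed^2\le\Delta$. By Hoeffding's inequality, $|(m^0-m)\cdot\xi|\le P_1/6$ except with probability $2e^{-c\sqrt l}$. The contribution to $\mathsf Ed$ from outside $\pm\Omega$ is thus at most $36\Delta^2/P_1^2+2e^{-c\sqrt l}=O(l^{-2})$.

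Let $\bar h=m\cdot v>0$ be the mean field on $\Omega$. Take the scalar product of $m^0-m$ with $v$. We have $\sigma\,v\cdot\xi\ge4$ on $\pm\Omega$ and $|v\cdot\xi|\le7$ everywhere, so Jensen's inequality yields

$$\bar h+\tfrac12P_3\,d(\bar h)\le\gamma+O(l^{-2})\le2\gamma .$$

It follows that $d(2\gamma)\le4\gamma/P_3=O(1/l)$. Hence $\Delta^2=O(\gamma^2/l)=O(l^{-4})$, which proves Theorem 2. ∎

The largest component of $m^0$ occurs only once. This state therefore lies outside the family of Ref. [2], which was conjectured there to be complete.

### 3.3 States attached to a nodal set

Fix finitely many angles $b_j\in(0,\pi/2)$, each a dyadic rational multiple of $\pi$. For $\zeta\neq0$ define

$$
q(k)=\operatorname{sinc}^3(\pi k/2)\prod_j\cos b_jk,\qquad X(\zeta)=\sum_{r\ge1}q(r)\,w_\zeta(r). \tag{3.1}
$$

Only odd $r$ contribute to $X$. We construct a state which, away from the origin, is stable only near the zeros of $X$.

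**Proposition 4.** *Let $Z$ be a closed subset of the quadrant containing neither the origin nor a zero of $X$. Let finitely many closed segments be given, avoiding the origin, on each of which $X$ takes both signs. Then there are a state $\sigma$ and $\varepsilon>0$ such that $\sigma$ is*

- *strictly stable at the origin,*
- *strictly stable at $\varepsilon\zeta$ for some $\zeta$ on each segment, and*
- *stable at no point of $\varepsilon Z$.*

Let $R$ be a large power of 2, let $l$ be a large even number, and put $\varepsilon=\varepsilon_l$. We take $\sigma=\operatorname{sgn}(n\cdot\xi)$ with the following integer weights.

| Group | Weights |
|---|---|
| probe | $n_1=n_2=R/2$ |
| middle | three copies of each of $R/4,R/8,\dots,2$, and the numbers $Rb_j/\pi$ |
| unit | $U=S+2R+3$ copies of 1 |
| bulk | $l$ copies of $R$ |

Here $S=O(R)$ is the sum of the probe and middle weights. The total weight is odd, so $n\cdot\xi\ne0$.

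Put $\theta^*_\mu=\pi n_\mu/R$. For a positive integer $r$ there are three cases:

- If $r$ is odd, then $\cos r\theta^*_\mu=0$ for both probe indices.
- If $r$ is even and not divisible by $R$, then $\cos r\theta^*_\mu=0$ for at least three middle or unit indices.
- If $r=jR$, then all $\sin r\theta^*_\mu$ vanish, and the product of $\cos r\theta^*_\mu$ over the non-bulk indices is $(-1)^j$.

Let $q_R(k)$ be the product of $\cos k\theta^*_\mu$ over the middle and unit indices. By Viète's product formula and $U=O(R)$, we have $q_R\to q$ locally uniformly as $R\to\infty$. Thus

$$X_R(\zeta):=\sum_{r\text{ odd}}q_R(r)\,w_\zeta(r)\longrightarrow X(\zeta).$$

The bulk turns the integrals (2.5) into sums. Indeed, $\cos^l\pi k$ concentrates at the integers, with mass asymptotic to $\pi\varepsilon$ per period. Hence

$$
\frac2{\pi\varepsilon}\int_0^\infty F(k)\cos^l(\pi k)\,dk\longrightarrow F(0)+2\sum_{r\ge1}F(r)\qquad(l\to\infty). \tag{3.2}
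$$

This holds uniformly over locally equicontinuous families of $F$ with a common exponentially decaying bound. It remains true with $\cos^{l-2}\pi k$ or $\beta(k)^l$ in place of $\cos^l\pi k$, where $\beta(k)=\max\{|\cos\pi k|,1/2\}$.

### 3.4 Existence of stable solutions

In this subsection $R$ is fixed and large, and $l\to\infty$. Any positive multiple of a vector $\theta$ lies in the cone if its bulk components equal $\pi$ and its other components are close enough to those of $\theta^*$.

*The origin.* Write $\sigma=\operatorname{sgn}(z+x)$. Here $z$ is the sum of the bulk variables, and $x=R^{-1}\sum n_\mu\xi^\mu$ is summed over the other indices. Let $P=\mathsf P(z=0)$, and let $[x]$ be the odd integer nearest to $x$. The local limit theorem gives $\mathsf E[\sigma\mid x]=P([x]+o(1))$. It also gives $m^0_\mu=P(1+o(1))$ for the equal bulk components.

After any one non-bulk index $\mu$ is removed, the weights $R/2,R/4,\dots,1$ are all still present. Their signed sum is uniform on the odd residues modulo $2R$. Thus $x$ modulo 2 is independent of $\xi^\mu$. Since $[x]-x$ has period 2, we obtain

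$$m^0_\mu=P\big(\mathsf E\,\xi^\mu x+o(1)\big)=P\big(n_\mu/R+o(1)\big).$$

Hence $m^0$ lies in the cone.

*A point on each segment.* For large $R$ the continuous function $X_R$ has a zero $\zeta$ on each segment. We look for a solution at $\varepsilon\zeta$ of the form $m=\varepsilon t\theta$, with $\theta_\mu=\pi$ on the bulk.

Rescale $k$ by $\varepsilon t$ in (2.5), divide the equations of state by $\varepsilon$, and apply (3.2). Uniformly near $(t,\theta)=(1,\theta^*)$, the equations converge to

$$
t-1=0,\qquad (t-1)\theta_\mu-2\sum_{r\ge1}w_\zeta(r/t)\frac{\sin r\theta_\mu}{r}\prod_{\nu\ne\mu}\cos r\theta_\nu=0. \tag{3.3}
$$

The first equation comes from the bulk. In the second, $\mu$ and $\nu$ run over non-bulk indices.

By the three cases of §3.3, every term of the sum vanishes at $\theta^*$. So $(1,\theta^*)$ solves (3.3). At this point the Jacobian with respect to $\theta$ has diagonal elements $2D(R)>0$, by (2.4). Its off-diagonal elements are

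$$2\sum_{r\ge1}w_\zeta(r)\sin r\theta^*_\mu\,\sin r\theta^*_\nu\prod_{j\ne\mu,\nu}\cos r\theta^*_j .$$

These vanish term by term unless $\{\mu,\nu\}=\{1,2\}$. For that pair the sum is $2X_R(\zeta)=0$.

The zero of (3.3) is therefore nondegenerate. By Brouwer's theorem it persists under uniformly small continuous perturbations. For large $l$ we obtain exact solutions with $(t,\theta)\to(1,\theta^*)$. They lie in the cone and satisfy $|m|\to\sqrt{2/\pi}$.

We now check the full Hessian. Vectors supported on the bulk with zero sum are eigenvectors. Their eigenvalue is $A_{\mu\mu}-A_{\mu\nu}$ for two bulk indices, which tends to $2D(R)$ by (2.5) and (3.2).

The orthogonal complement has fixed dimension. It has an asymptotically orthonormal basis consisting of $m/|m|$ and the non-bulk coordinate vectors. The non-bulk block of $A$ tends to the Jacobian above, namely $2D(R)\mathbb 1$. Finally, Bessel's inequality gives

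$$|Am-m|^2\le\mathsf E\,\big(h\phi_{\varepsilon\zeta}''(h)\big)^2\longrightarrow0 .$$

Indeed, $h\phi''_{\varepsilon\zeta}(h)$ is a fixed bounded function of $h/\varepsilon$ vanishing at infinity, and $|h|/\varepsilon\to\infty$ in probability. Thus $A$ is positive definite for large $l$.

### 3.5 Absence of stable solutions elsewhere

We show that $\sigma$ is stable at no point of $\varepsilon Z$ once both $R$ and $l$ are large. Otherwise there is a sequence with $R,l\to\infty$ and stable solutions $m$ in the cone, at points $\zeta\in\varepsilon Z$. No symmetry of $m$ is assumed.

*Step 1: the cone is narrow.* Let $j_0$ be the unit index with the smallest overlap, and let $\bar a$ be the mean overlap of the other units. Suppose that signs $y$ on the indices other than $j_0$ satisfy $n\cdot y=0$. Then $\sigma=\xi^{j_0}$, so $|m\cdot y|<m_{j_0}\le\bar a$. With $d_\mu=m_\mu/\bar a-n_\mu$, this says $|d\cdot y|<1$.

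By the choice of $U$, any signs on the non-unit indices with bulk sum $0$ or $\pm2$ can be completed to such a $y$. Both signs then occur among the units. Exchanging two opposite unit signs shows that the corresponding $d_\mu$ differ by less than 1. Hence all unit overlaps lie in $(0,2\bar a)$.

Averaging over the completions removes the units from $d\cdot y$. The probe and middle signs are free, so

$$\sum_{\rm probe,\,middle}|d_\mu|+\Big|\sum_{\rm bulk}d_\mu y_\mu\Big|<1 .$$

Let $\bar d$ be the mean of $d_\mu$ over the bulk. Averaging over bulk signs with sum 2 gives $|\bar d|<1/2$. Putting plus signs on the larger half of the bulk values shows that their total deviation from a median is below 1. Thus $\sum_{\rm bulk}|d_\mu-\bar d|<2$.

Set $a=\bar a(R+\bar d)/\pi$ and $\theta=m/a$. These bounds give

$$
\tau:=\sum_{\text{non-unit}}|\theta_\mu-\theta^*_\mu|=O(1/R),\qquad \theta_\mu=O(1/R)\ \text{ for every unit}. \tag{3.4}
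$$

Put $\zeta'=\zeta/a$. After rescaling $k$, the necessary conditions (2.6) become

$$
J_\pm:=\int_0^\infty w_{\zeta'}(k)\,B(k)\,\psi_\pm(k)\,dk\le0,\qquad B(k)=\prod_{\rm bulk}\cos k\theta_\mu , \tag{3.5}
$$

where

$$\psi_\pm(k)=\big[\cos k(\theta_1\pm\theta_2)-\operatorname{sinc}k(\theta_1+\theta_2)\big]\prod_{\rm middle,\,unit}\cos k\theta_\mu .$$

We have $|\psi_\pm|\le2$. By (3.4), locally uniformly,

$$\psi_-\to q(k)(1-\operatorname{sinc}\pi k),\qquad\psi_+\to q(k)(\cos\pi k-\operatorname{sinc}\pi k).$$

Expanding the product $B$ about $\cos^l\pi k$ gives

$$
|B(k)-\cos^l\pi k|\le\prod_{\rm bulk}\big(\beta(k)+k|\theta_\mu-\pi|\big)-\beta(k)^l\le\beta(k)^l\,(e^{2\tau k}-1). \tag{3.6}
$$

*Step 2: $\zeta'$ is bounded.* Suppose that $\rho=\|\zeta'\|\to\infty$ along a subsequence. Since all $b_j<\pi/2$, we can fix $\eta\in(0,1/8)$ such that $q>0$ on $[0,1+\eta]$. On this interval,

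$$1-\operatorname{sinc}k(\theta_1+\theta_2)\ge ck^2,\qquad 1-\cos k(\theta_1-\theta_2)\le \tau^2k^2 .$$

So eventually $\psi_-\ge0$ on $[0,1+\eta]$, and $\psi_-\ge c$ on $[\eta,1+\eta]$.

Let $L(k)=w_{\zeta'}(k)/k$, which is decreasing, and put $\Gamma=\int_\eta^{1+\eta}L\beta^l\,dk$. Comparison with the interval $[1/8,1/4]$ shows that $[1/3,2/3]$ contributes only $O(2^{-l/2}\Gamma)$ to $\Gamma$ and to $J_-$. On the rest of $[0,1+\eta]$ we have $B\ge\beta^l/2$, by (3.6) and the evenness of $l$. Hence $[0,1+\eta]$ contributes at least $c\Gamma$ to $J_-$.

By (2.3), (3.6) and the periodicity of $\beta$, the remaining contribution is at most

$$\sum_{j\ge1}2(j+2)\,e^{-\rho j+2\tau(j+2)}\,\Gamma=o(\Gamma)$$

in absolute value. Thus $J_->0$, contrary to (3.5).

*Step 3: $a/\varepsilon\to1$.* By (3.4), $|m|\sim\pi a\sqrt l$ and $\max_\mu|m_\mu|/|m|\to0$. The central limit theorem gives $\mathsf E|h|/|m|\to\sqrt{2/\pi}$. By (2.1), (2.2) and Step 2,

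$$|m|^2=\mathsf E\,h\phi'(h)=\mathsf E|h|+O(a).$$

Therefore $|m|\to\sqrt{2/\pi}$, which means $a/\varepsilon\to1$.

*Step 4: the limit is a zero of $X$.* Along a subsequence, $\zeta'$ and $\zeta/\varepsilon$ now have a common limit $\zeta_\infty\in Z$. In particular $\zeta_\infty\ne0$. By (3.2) and (3.6),

$$\frac2{\pi\varepsilon}J_\pm\longrightarrow\mp2X(\zeta_\infty).$$

The two inequalities (3.5) force $X(\zeta_\infty)=0$, which is impossible on $Z$. This proves Proposition 4. ∎

### 3.6 Choice of the nodal set

It remains to prescribe the zeros of $X$. Define the average

$$\langle G\rangle_\zeta=\frac{1}{w_\zeta(1)}\int G(\kappa)\,e^{-\kappa}\,d\lambda_\zeta(\kappa).$$

The following lemma is proved in Appendix B.

**Lemma 5.** *Let $G$ be continuous on $[0,\infty)$ with a finite positive limit at infinity, and let $\delta',\eta>0$. There are angles as in (3.1) and $C>0$ such that $|CX(\zeta)/w_\zeta(1)-\langle G\rangle_\zeta|\le\eta$ whenever $\|\zeta\|\ge\delta'$.*

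*Proof of Theorem 3.* Choose finitely many nonzero points $\zeta_j$ which, together with the origin, are within Hausdorff distance $\delta/2$ of $K$. We take them generic in the following sense.

- In case (i), the numbers $x_j=\Delta_j^2$ and $y_j=(\pi T_j/2)^2$ are jointly linearly independent over $\mathbb Q$.
- In case (ii), each axis is approximated separately by points on that axis, and the numbers $a_j=\|\zeta_j\|$ have pairwise irrational ratios.

Choose $\delta'<\delta/2$ so that these points and the origin are more than $3\delta'$ apart. Let $Z$ be the set of points at distance at least $\delta'$ from all of them. In case (ii), intersect $Z$ with the axes.

It suffices to find a continuous $G_0$ vanishing at infinity, and $\eta>0$, such that

$$
\langle G_0\rangle_{\zeta_j}\le-5\eta\ \text{ for all }j,\qquad\langle G_0\rangle_\zeta\ge-\eta\ \text{ on }Z. \tag{3.7}
$$

Lemma 5 with $G=G_0+3\eta$ then gives $X(\zeta_j)<0$ and $X>0$ on $Z$. We apply Proposition 4 to the segments of length $\delta'$ pointing radially outward from the $\zeta_j$, and the theorem follows.

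*Case (i).* Let $\Lambda$ be the set of atoms of all the $\lambda_{\zeta_j}$, and let $\Lambda_1=\{\|\zeta_j\|\}$ be the set of their first atoms. Put

$$G_0(\kappa)=Me^{-\kappa}\min\{1,\operatorname{dist}(\kappa,\Lambda)\}-\big(1-M\operatorname{dist}(\kappa,\Lambda_1)\big)_+ .$$

Then $\langle G_0\rangle_{\zeta_j}<0$. We claim that $\langle G_0\rangle\ge0$ on $Z$ for large $M$, which gives (3.7).

Otherwise there are points of $Z$ with negative average along a sequence $M\to\infty$. Their measures charge the $1/M$-neighborhood of $\Lambda_1$, so the points are bounded. Let $\zeta\in Z$ be a subsequential limit.

Along the sequence, $\int e^{-2\kappa}\min\{1,\operatorname{dist}(\kappa,\Lambda)\}\,d\lambda\le1/M$. Hence $\lambda_\zeta$ is carried by $\Lambda$, and in particular $T>0$. The atoms then converge individually, so one atom of $\lambda_\zeta$ belongs to $\Lambda_1$.

The squared atoms of $\lambda_\zeta$ are $u_n=x+n^2y$ for odd $n$, where $x=\Delta^2$ and $y=(\pi T/2)^2$. Each has the form $x_j+\nu^2y_j$ with $\nu$ odd and positive. They satisfy

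$$2u_1-3u_3+u_5=0 .$$

No proper nonempty subset of $\{2,-3,1\}$ sums to zero. By rational independence, $u_1,u_3,u_5$ therefore belong to the same $j$. Every $u_n$ is a rational affine combination of $u_1$ and $u_3$, so it belongs to this $j$ too.

Write $u_n=x_j+\nu_n^2y_j$. Since one atom lies in $\Lambda_1$, we have $\nu_1=1$. With $t=y/y_j$ this gives

$$\nu_n^2=tn^2+1-t .$$

Thus $\nu_n=\sqrt t\,n+o(1)$. The second differences of this integer sequence eventually vanish, so $\nu_n=\sqrt t\,n$ for large $n$. It follows that $t=1$ and $\zeta=\zeta_j$. This contradicts $\zeta\in Z$.

*Case (ii).* On the thermal axis, $\lambda_\zeta$ has atoms of mass $2\rho$ at the odd multiples of $\rho=\|\zeta\|$. On the quantum axis it has density $\kappa/\sqrt{\kappa^2-\Delta^2}$ on $\kappa>\Delta$.

For small $s>0$ let $\varphi_j(\kappa)=(1-|\kappa-a_j|/s)_+$. Fix $M>(\max_j a_j+1)/\delta'$. Put $G_0=e^\kappa\sum_jg_j$, where

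$$
g_j(\kappa)=\begin{cases}
s^{-1/2}\big[\varphi_j(\kappa/3)-\varphi_j(\kappa)\big]&\text{if }T_j=0,\\[4pt]
\displaystyle\sum_{3\le n\le M,\ n\text{ odd}}\varphi_j(n\kappa)-\varphi_j(\kappa)&\text{if }\Delta_j=0.
\end{cases}
$$

Consider first the thermal axis. Functions $g_j$ of the first kind have nonnegative integral, because $3\kappa$ is an atom whenever $\kappa$ is. For $\rho\ge\delta'$, those of the second kind have integral at least $-2\rho\,\varphi_j(\rho)$. This vanishes on $Z$ when $s<\delta'$. At a thermal point $\zeta_j$, the irrationality of the ratios gives $\int\sum_ig_i\,d\lambda=-2a_j$ for small $s$.

On the quantum axis, the integral of each of these bumps is $O(\sqrt s)$ uniformly in $\Delta$. It is $O(s)$ when $\Delta$ stays away from the center of the bump, and at least $c\sqrt s$ when $\Delta$ is at the center. Consequently $\int\sum_ig_i\,d\lambda\le-c+O(\sqrt s)$ at a quantum point $\zeta_j$. On the quantum part of $Z$ the integral is at least $-O(\sqrt s)$. It can be negative only for $\Delta\le\max_j a_j+1$, where $w_\zeta(1)$ is bounded below.

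Hence (3.7) holds for small $s$. ∎

## §4. Summary and Discussion

For finitely many patterns, the similarity between the transverse field and the temperature holds for symmetric mixtures. The even–odd rule carries over to the ground state. Large odd mixtures respond, to leading order, only to the distance $\|\zeta\|$ to the nearest Lee–Yang zero. The corresponding substitution is $\Delta\leftrightarrow\pi T/2$.

The similarity cannot be extended to all asymmetric mixtures, which can also detect the other zeros. Theorem 2 shows that the field and the temperature at which a state first loses stability can differ by an unbounded factor. By Theorem 3(ii), the supremum of the fields at which a state is stable is not bounded by any constant multiple of the corresponding temperature, nor conversely. By Theorem 3(i), the rescaled stability regions of the states that are stable without noise approximate every compact set containing the origin.

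These results concern local minima, and say nothing about the equilibrium phase diagram or an extensive number of patterns. In Theorem 3 the scale $\varepsilon$ is small and we give no bound on $p$. The windows of stability are open but may be very narrow, so the stability region need not contain $\varepsilon K$. We leave open whether the factor in Theorem 2 can also be unbounded in the opposite direction.

## Appendix A: Threshold of the Odd Solutions

We prove Theorem 1(ii). At $T=0$, the ratio $s=\Delta/m$ increases from 0 to $\infty$ as $\Delta$ goes from 0 to 1. For small $s$ the solution is strictly stable, since $z_l\neq0$ implies $A\to\mathbb 1$. For large $s$ it is unstable by (2.8). It remains to show that (2.7) has only one zero.

Put $j(t)=\cos^{l-2}t\,(1-\operatorname{sinc}2t)$, and define

$$F_1(t)=\int_0^tj(x)\,dx,\qquad F_2(t)=\int_0^txF_1(x)\,dx.$$

At $T=0$ we have

$$w(t/m)=st\,K_1(st)=s^2\int_0^\infty e^{-s^2v-t^2/4v}\,dv,$$

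where $K_1$ is the modified Bessel function. Two integrations by parts in $t$ give

$$
I=s^2\int_0^\infty e^{-s^2v}Y(v)\,dv,\qquad Y(v)=\frac1{4v^2}\int_0^\infty t\,e^{-t^2/4v}F_2(t)\,dt .
$$

Suppose that $F_2$ changes sign only once, from plus to minus at $t_0$. Then $v^2e^{t_0^2/4v}Y(v)$ is strictly decreasing. Since $I$ takes both signs, $Y$ changes sign exactly once, from plus to minus at some $v_0$. Then $s^{-2}e^{s^2v_0}I$ is strictly increasing in $s$, as required.

To verify the supposition, write $F_1=P-Q$, where

$$P(t)=\int_0^t\cos^{l-2}x\,dx,\qquad Q(t)=\int_0^t\cos^{l-1}x\,\operatorname{sinc}x\,dx,\qquad V=P(\pi/2).$$

We have $P(t+\pi)=-P(t)$ and $P(\pi-t)=P(t)$. On $[0,\pi/2]$, $P$ is a concave function of $\sin t$. Hence $V\sin t\le P\le V$ on $[0,\pi]$.

We also have $\operatorname{sinc}x\ge\cos x$ on $[0,\pi/2]$, and $\int_0^{\pi/2}\cos^lx\,dx=V(l-1)/l\ge2V/3$. The increments of $Q$ over successive intervals of length $\pi$ alternate in sign and decrease in size. For $t\ge\pi$ it follows that

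$$Q(t)\ge Q(2\pi)=\int_0^\pi\cos^{l-1}x\,\operatorname{sinc}x\,\frac{\pi}{\pi+x}\,dx\ge\frac{4V}9 .$$

On $[0,\pi]$ the function $F_1$ rises from zero to $F_1(\pi/2)\le V/3$ and then falls. It is negative on $[\pi,2\pi]$. Thus $F_2$ rises and then falls on $[0,2\pi]$, and $F_2(\pi)\le\pi^2V/6$.

For $r\ge1$, $F_2$ decreases on $[(2r-1)\pi,2r\pi]$ by at least

$$\pi^2V\,(2r-\tfrac12)\big(\tfrac2\pi+\tfrac49\big).$$

On the next interval of length $\pi$ it can rise by at most $\frac59\pi^2V(2r+\frac12)$. For every $r\ge1$, the fall exceeds the rise by more than $0.23\,\pi^2V$. Since $0.23>1/6$, we have $F_2<0$ on $[2\pi,\infty)$. So $F_2$ has exactly one sign change. ∎

## Appendix B: Approximation by Products of Cosines

We prove Lemma 5. All indices $r,r'$ in this appendix are odd and positive.

**Claim.** *Let $t_1,t_3,\dots,t_{r_0}$ be nonzero reals with $t_1>0$ and $r_0\ge3$. There are finitely many $b_j\in(0,\pi/2)$ and $C>0$ such that $C\prod_j\cos rb_j=t_r$ for all $r\le r_0$.*

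An angle slightly larger than $\pi/2r$ changes the sign of the $r$th product and of no earlier one. We choose such angles so that none of the cosines vanishes, and fix the signs in the order $r=3,5,\dots,r_0$.

The absolute values are then adjusted by angles taken twice each. For this it suffices to show that the finite sums of the vectors

$$v(b)=\big(\log|\cos rb/\cos b|\big)_{3\le r\le r_0}$$

fill the whole space. Here $b$ ranges over the points of $(0,\pi/2)$ where $v$ is finite. Denote the set of these sums by $\Sigma$.

No nonzero linear functional of $v$ is constant on an interval. Indeed, its derivative is a combination of the meromorphic functions $r\tan rb-\tan b$. The largest $r$ occurring contributes a pole at $\pi/2r$ which the others lack. The vectors $v'(b)$ therefore span the space. By the inverse function theorem, $\Sigma$ contains a ball, with center $x_0$ and radius $s$, say.

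Next, $\int_0^{\pi/2}v(b)\,db=0$. A linear functional that is nonnegative on all $v(b)$ must thus vanish on them, and so is zero. The convex cone generated by the $v(b)$ is consequently the whole space, and finitely many of them already generate it. Rounding their coefficients to integers shows that every vector is within a fixed distance $C_0$ of $\Sigma$.

Given $x$, choose an integer $M>C_0/s$ and write $x-Mx_0=y+e$, with $y\in\Sigma$ and $|e|\le C_0$. Then $x=y+M(x_0+e/M)\in\Sigma$. This proves the claim.

By (3.1),

$$\frac{X(\zeta)}{w_\zeta(1)}=\Big\langle\sum_rr\,q(r)\,e^{-(r-1)\kappa}\Big\rangle_\zeta .$$

By the Weierstrass theorem in the variable $e^{-2\kappa}$, some finite sum $\sum_{r\le r_0}rc_re^{-(r-1)\kappa}$ is uniformly within $\eta/2$ of $G$. We may assume that $r_0\ge3$, that $c_1>0$, and that all $c_r\ne0$.

The convergent product

$$H(r)=\operatorname{sinc}^3(\pi r/2)\prod_{r'>r_0}\cos\frac{\pi r}{2r'}$$

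is positive at $r=1$, nonzero for $r\le r_0$, and zero for $r>r_0$. Apply the claim with $t_r=c_r/H(r)$, and append all the angles $\pi/2r'$ with $r'>r_0$. For this infinite list, $Cq(r)$ equals $c_r$ when $r\le r_0$ and vanishes otherwise.

Finally, keep $C$ fixed, truncate the list, and approximate its angles by dyadic multiples of $\pi$. Each $q(r)$ converges to its former value, and $|q(r)|\le1$. The series therefore converge uniformly for $\kappa\ge\delta'$. This half-line contains the support of $\lambda_\zeta$ whenever $\|\zeta\|\ge\delta'$, and the lemma follows. ∎

## References

[1] D. J. Amit, H. Gutfreund and H. Sompolinsky: *Spin-glass models of neural networks*, Phys. Rev. A **32** (1985) 1007.

[2] V. Gayrard: *Mixed memories in Hopfield networks*, arXiv:2504.04879.

[3] H. Nishimori and Y. Nonomura: *Quantum effects in neural networks*, arXiv:cond-mat/9603105.

[4] M. Shcherbina, B. Tirozzi and C. Tassi: *Quantum Hopfield model*, Physics **2** (2020) 184; see also arXiv:1201.5024.

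[5] K. Okajima and Y. Kabashima: *Exact replica symmetric solution for transverse field Hopfield model under finite Trotter size*, J. Phys. Soc. Jpn. **94** (2025) 044005.

[6] R. D. Barney, S. Bhattacharjee, V. Galitski, K. Agarwal and I. Martin: *Quantum-stabilized patterns in a vector Hopfield network*, arXiv:2606.06597.

[7] T. D. Lee and C. N. Yang: Phys. Rev. **87** (1952) 410.

[8] U. Haagerup: *The best constants in the Khintchine inequality*, Studia Math. **70** (1981) 231.

[9] S. Karlin: *Total Positivity* (Stanford University Press, 1968).
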